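# Two Levels Suffice: Hybrid Personalized Differential Privacy Is Universal for Statistical Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) can protect a record, a user, a household, or any other set of records, and each such unit may have its own budget. Ding, Chen and Dong recently combined two levels in Hybrid-PDP and left jointly owned records open. We determine what an arbitrary system of such requirements costs, for all statistical tasks at once. We work with pure DP on i.i.d. records and allow polylogarithmic factors in the population size.

To each system we attach a region in four dimensions, its *capacity profile*. One system can reproduce every mechanism of another if and only if its profile contains the other's. It follows that Hybrid-PDP is universal: every system, whatever its depth or overlap, is equivalent to a two-level system in which each record has one owner. With a single level, a polynomial loss is unavoidable. We also give a Hybrid-PDP mechanism that is instance-optimal for any statistical task, although the users present, their record counts and their budgets are hidden. The results are information-theoretic.

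## 1 Introduction

A guarantee of *differential privacy* (DP) [1] names a unit of data and a budget $\varepsilon$ that limits the unit's influence on the output. The usual units are one record and one user. *Personalized DP* (PDP) [2] lets the budget vary from unit to unit, and *Hybrid-PDP* [3] imposes personalized budgets on records and on users together.

Real requirements need not stop at two levels. A bank may make separate promises about a transaction, an account, a customer and a household. These units need not be nested, since a transfer belongs to both the sender and the recipient. Each choice of units and budgets gives a new privacy model, which seems to need its own mechanisms and lower bounds.

The framework of [3] handles two levels by truncating the data and calling a record-DP mechanism. Its error bound depends on the smallest per-record share of a budget in the dataset. This bound is instance-specific, but it does not identify the best error possible under Hybrid-PDP, and it does not cover joint ownership. We therefore ask:

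> *What determines the statistical value of data under an arbitrary system of personalized privacy requirements, and how many levels are needed to express it?*

### 1.1 Our Results

Call a family of protected sets with budgets a *specification*. A specification $A$ *simulates* $B$ if the output distribution of every $B$-private mechanism on i.i.d. data can be reproduced by an $A$-private mechanism. Privacy is always required on all datasets. Only accuracy uses the i.i.d. assumption.

The answer is a vector of four numbers. For $n$ users with $m$ records each, user budget $\varepsilon$, and record budget $\varepsilon/s$ with $1\le s\le\sqrt m$, the vector is
$$(nm,\quad nm\varepsilon/s,\quad n\sqrt m\,\varepsilon,\quad n\varepsilon).\tag{1}$$
In a general specification, every subset of the records has such a vector. The *profile* is the region below these vectors. We prove three results, each up to polylogarithmic factors.

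- **A complete comparison.** $A$ simulates $B$ if and only if the profile of $A$ contains that of $B$ (Theorem 5.2). Membership in a profile can be approximated within a logarithmic factor in polynomial time.
- **Two levels are sufficient and necessary.** Every specification, including any hierarchy and any joint ownership structure, is equivalent to a single-owner Hybrid-PDP specification (Theorem 5.3). Some Hybrid-PDP specifications are polynomially far from every single-level one (Theorem 5.4).
- **Instance optimality for every task.** Under Hybrid-PDP with hidden membership, one mechanism competes on every dataset with the best mechanisms designed for a known population (Theorem 5.5).

The losses depend only on the numbers of records and units. They do not depend on the task, the data domain, the output space, or the range of the budgets.

## 2 Related Work

General frameworks exist for record-PDP [2, 4] and Hybrid-PDP [3]. Optimal rates with unequal budgets or unequal sample counts are known for particular problems, chiefly mean estimation [5, 6, 7]. Cyffers and Ziani [8] bound the gain from personalization for affine mean estimators and leave broader tasks open. For user-level estimation of heavy-tailed means, Agarwal et al. [9] obtain a tight bound with four terms. Each term is a threshold on one coordinate of (1) with $s=1$. Our comparison theorem shows that no task needs a fifth coordinate.

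The closest earlier result is by Ghazi et al. [10]. They convert any record-level mechanism into a user-level one and save a factor of about $\sqrt m$ in users. Their conversion runs in one direction, gives approximate DP, and assumes disjoint users with equal sizes and budgets. They give no generic conversion for pure DP. Earlier conversions need users with many records [11]. Joint ownership has been treated through contribution bounding for a public hypergraph [12] and through degree-bounding projections under approximate node-DP [13, 14]. These works do not characterize when one privacy model can replace another.

We reuse several ideas. Concentration of the log-likelihood on random inputs appears in [15, 10], and [10] compares datasets through deletions. Extending a mechanism one output at a time is due to Borgs et al. [16]. Our peeling argument follows the greedy analysis of set cover [17]. Our hard task combines the exponential mechanism [18] with clipped user scores [10], a change of distribution in the style of Karwa and Vadhan [19], and soft covering [20]. Section 5.6 adapts the doubly-truncation of [3].

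## 3 Preliminary

### 3.1 Notation

A *specification* $A=(\mathcal R,\mathcal G,\Phi)$ consists of a finite set $\mathcal R$ of records, a family $\mathcal G$ of *units* $g\subseteq\mathcal R$ that covers $\mathcal R$, and budgets $\Phi:\mathcal G\to(0,1]$. Its *size* is $|\mathcal R|+|\mathcal G|$. We write $tA$ for $t$ disjoint copies of $A$, and $A[D]$ for its restriction to $D\subseteq\mathcal R$.

A *dataset* gives each record a value in a finite set $\mathcal X$. A *partial dataset* may also mark records as absent, and its *support* is the set of records present. Output spaces are finite.

Throughout, $L\ge40$ is an integer such that the specifications in a statement's hypothesis have size at most $2^L$. The letter $C$ denotes a sufficiently large absolute constant. Vector inequalities are coordinatewise.

### 3.2 Personalized Differential Privacy

**Definition 3.1.** A mechanism $\mathcal M$ is *$A$-private* if, for every unit $g$, all inputs $x,x'$ that agree outside $g$, and every output $y$,
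$$\Pr[\mathcal M(x)=y]\le e^{\Phi(g)}\Pr[\mathcal M(x')=y].$$

A specification is *single-level* if its units are disjoint. This includes record-PDP and single-owner user-PDP. It is *hybrid* if its units are the single records, with budgets $\Phi_{\rm rec}$, and the blocks of a partition into users, with budgets $\Phi_{\rm user}$. For hybrid specifications and partial datasets, Definition 3.1 implies Hybrid-PDP as defined in [3].

For $\varepsilon\le1$ and $1\le s\le\sqrt m$, the *uniform hybrid specification* $H(n,m,\varepsilon,s)$ has $n$ users with $m$ records each, user budget $\varepsilon$ and record budget $\varepsilon/s$.

**Definition 3.2.** Let $\mathcal M(P)$ be the output distribution when all values are drawn independently from $P$. We write $A\succeq B$ if, for every $B$-private $\mathcal M$ over any value and output sets, some $A$-private $\mathcal M'$ satisfies $\mathrm{TV}(\mathcal M(P),\mathcal M'(P))\le0.1$ for all $P$.

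## 4 Capacity Profiles

### 4.1 Definition and Basic Properties

Put $(\theta_1,\theta_2,\theta_3)=(0,\tfrac12,1)$.

**Definition 4.1.** A *pool* is a nonempty set $S\subseteq\mathcal R$. Its *capacity* $\mathbf I(S)=(I_0,I_1,I_2,I_3)$ is given by
$$I_0(S)=|S|,\qquad I_j(S)=|S|\min_{g:\,g\cap S\ne\emptyset}\frac{\Phi(g)}{|g\cap S|^{\theta_j}}\quad(j=1,2,3).$$
The *profile* $\mathcal P(A)$ is the set of positive vectors $\mathbf a$ such that $\mathbf a\le\mathbf I(S)$ for some pool $S$.

We also need a dual notion. The *cost* $\mathbf J(U)$ of a set $U\subseteq\mathcal R$ is given by
$$J_0(U)=|U|,\qquad J_j(U)=\min\sum_W\Phi(g_W)\,|W|^{1-\theta_j}\quad(j=1,2,3).$$
The minimum is over partitions of $U$ into nonempty pieces $W$, each contained in a unit $g_W$. Changing all values in $U$ changes any output probability by a factor of at most $e^{J_3(U)}$.

**Lemma 1.**

1. The coordinates of $\mathbf I$ and of $\mathbf J$ are nonincreasing in $j$. The cost is monotone and subadditive.
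2. If $\emptyset\ne S'\subseteq S$, then $\mathbf I(S')\ge\frac{|S'|}{|S|}\mathbf I(S)$. In $tA$, the $t$ copies of $S$ together have capacity $t\mathbf I(S)$.
3. If $S\subseteq U$, then $\mathbf I(S)\le\mathbf J(U)$.
4. In $H(n,m,\varepsilon,s)$, both $\mathbf I(\mathcal R)$ and $\mathbf J(\mathcal R)$ equal the vector (1), which we denote by $\mathbf h$.

The four parameters of a uniform hybrid specification are enough to match any pool.

**Lemma 2.** Let $S$ be a pool of any specification, and let $\mathbf b=t\mathbf I(S)$ with $t\ge1$ or $b_3\ge1$. Some uniform hybrid specification has $\mathbf b\le\mathbf h\le4\mathbf b$.

Complete proofs of all statements are in Appendix A.

### 4.2 Straw-man: Reducing to Record-DP

Truncate $H(n,m,\varepsilon,s)$ so that a record budget $\tau$ implies the user guarantee by group privacy. At most $n\varepsilon/\tau$ records remain. The resulting record-level specification has $J_1\le n\varepsilon$ for every $\tau$, whereas $h_1=n\varepsilon\cdot m/s$.

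*Utility limitation.* Lemma 6 below turns this gap into a task on which such a reduction needs $\Omega(m/s)$ times as many users as the best Hybrid-PDP mechanism. This factor is at least of order $\sqrt m$. On statistical data, a general framework must preserve all four coordinates.

## 5 A Framework for Comparing Specifications

### 5.1 Straightforward Attempts

*Attempt 1: Resampling.* To run a $B$-private mechanism under $A$, fill its input by sampling without replacement from a pool of $A$. The output distribution on i.i.d. data is exactly right. However, the effects of a unit's records cancel only when their values are random. On adversarial values they add up, and privacy fails.

*Attempt 2: One vector per specification.* One could keep only the best value of each coordinate. But in a disjoint union of two uniform populations with vectors $\mathbf h$ and $\mathbf h'$, every pool has capacity at most $2\mathbf h$ or at most $2\mathbf h'$. We will see that some tasks need all four coordinates from the same pool.

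We therefore split a specification into a few classes, resample each class separately, and repair privacy on atypical inputs.

### 5.2 Peeling: Matching Costs to Capacities

**Lemma 3.** If a positive vector $\mathbf a$ is not in $\mathcal P(A)$, then $\mathcal R$ has a partition $U_0,U_1,U_2,U_3$ with $J_j(U_j)\le La_j$ for each $j$.

*Proof Sketch.* Repeatedly remove a unit that keeps the remaining records from having capacity $\mathbf a$. The costs form a harmonic sum. ∎

This procedure runs in polynomial time. It either finds a pool of capacity at least $\mathbf a$ or certifies that $5L\mathbf a\notin\mathcal P(A)$. Indeed, any pool $S$ has a quarter of its records in some $U_j$, so Lemma 1 gives $I_j(S)\le4La_j$.

**Lemma 4.** Let $K=(2L+1)^4$. The records of $A$ can be partitioned into a set $U_*$ and at most $K$ classes $U_c$ such that
$$J_3(U_*)\le\tfrac1{50},\qquad \mathbf J(U_c)\in K\,\mathcal P(A),\qquad J_3(U_c)\ge\tfrac1{100K}.$$

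*Proof Sketch.* Apply Lemma 3 at every dyadic point outside the profile. Label each record by the smallest bound it receives in each coordinate. Half of that label must lie in the profile. ∎

### 5.3 Transfer: Running a Mechanism under Another Specification

The costs $J_1$ and $J_2$ control how a resampled mechanism responds to the loss of one sample.

**Lemma 5.** Let $\mathcal M$ be $B$-private, $U$ a set of its records, and $y$ a possible output. Given a list $S$ of $N\ge2|U|$ values, fill $U$ by sampling from $S$ without replacement. Fill the other records, independently of this sampling, from any fixed joint distribution. Let $f(S)$ be the probability of $y$, and put $\xi_i=f(S-i)/f(S)-1$. For a uniformly random position $i$,
$$\mathbb E\,\xi_i=0,\qquad|\xi_i|\le\frac{4J_1(U)}N,\qquad\mathbb E\,\xi_i^2\le\Big(\frac{4J_2(U)}N\Big)^2.$$

Now partition the records of $B$ into at most $k$ nonempty classes $U_c$. Reserve disjoint sets $V_c$ of records of $A$, and put
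$$\lambda=8\ln(10^4k|\mathcal G_A|),\qquad\Gamma=32k\lambda.$$
A support $D$ is *adequate* if each $S_c=D\cap V_c$ is a pool with $\mathbf I(S_c)\ge\Gamma\,\mathbf J(U_c)$. A partial dataset is adequate if its support is.

For a family $T$ of units of $A$, let $\Phi(T)$ be its total budget. Let $d(x,z)$ be the least $\Phi(T)$ such that $x$ and $z$ agree outside $\bigcup T$. Class $c$ is *off* for $T$ if $\Phi(T)\ge8kJ_3(U_c)$.

For adequate $x$, let $f_x^T$ be the output distribution of $\mathcal M$ on the following input. Off classes receive a fixed default value. Every other class $U_c$ is sampled without replacement from the values of $x$ on $S_c\setminus\bigcup T$.

> **Algorithm 1 (Transfer).** On a partial dataset $z$, output $y$ with probability proportional to
> $$q_z(y)=\max_{x\text{ adequate}}\Big(e^{-d(z,x)/2}\,\min_T\,e^{\Phi(T)/4}f_x^T(y)\Big).$$
> If no dataset is adequate, output a constant.

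**Theorem 5.1.** Algorithm 1 is $A$-private on all partial datasets. If the support is adequate and the values are i.i.d. from any $P$, its output is within total variation $10^{-3}$ of $\mathcal M(P)$.

*Proof Sketch.* As records are deleted, the probability of an output is a martingale whose increments obey Lemma 5. So deleting any family $T$ typically changes its logarithm by at most about $\Phi(T)/4$. On such inputs $q_z$ is close to $f_z^\emptyset$. ∎

### 5.4 A Task That Needs All Four Coordinates

**Lemma 6.** Let $H=H(n,m,\varepsilon,s)$ with $n\varepsilon\ge1$, and let $C_0=2\cdot10^5$. There is a finite family of labelled distributions with the following properties.

1. Some $C_0H$-private mechanism finds the label of each distribution with probability at least $0.9$.
2. Suppose the records of $A$ have a partition with $J_j(U_j)\le h_j$ for $j=0,1,2,3$. Then every $A$-private mechanism succeeds with probability at most $1/4$ on average over the family.

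*Proof Sketch.* All the distributions are small perturbations of one reference distribution. Privacy lets us replace $U_1,U_2,U_3$ by reference samples. Each label is spread over so many perturbations that $U_0$ reveals almost nothing about it. ∎

### 5.5 Comparison and Universality

For a set $\mathcal Q$ of vectors, write $[\mathcal Q]_{\ge1}=\mathcal Q\cap[1,\infty)^4$. This cutoff discards populations whose total budget is too small to affect the output.

**Theorem 5.2 (Comparison).** For all specifications $A$ and $B$:

(a) If $[CL^{13}\,\mathcal P(B)]_{\ge1}\subseteq\mathcal P(A)$, then $A\succeq B$.

(b) If $A\succeq B$, then $[\mathcal P(B)/(CL^2)]_{\ge1}\subseteq\mathcal P(A)$.

*Proof Sketch.* For (a), split $B$ by Lemma 4 and apply Theorem 5.1. For (b), a missing vector gives the partition of Lemma 3. The task of Lemma 6 is then solvable under $B$ but not under $A$. ∎

**Theorem 5.3 (Two levels suffice).** For every specification $A$ there is a hybrid specification $H$ such that
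$$tH\succeq A\quad\text{and}\quad tA\succeq H,\qquad t=O(L^9).$$
Moreover, $H$ is a disjoint union of $O(L^4)$ uniform hybrid specifications.

*Proof Sketch.* Replace each class of Lemma 4 by the population given by Lemma 2. Apply Theorem 5.1 in both directions. ∎

The same $H$ works for all tasks, so both mechanisms and lower bounds carry over between joint ownership and Hybrid-PDP.

**Theorem 5.4 (One level does not suffice).** Let $H=H(n,m,\varepsilon,s)$ with $n\varepsilon\ge CL^5\sqrt s$. If a single-level specification $A$ satisfies $tH\succeq A$ and $tA\succeq H$, then $t=\Omega(s^{1/4}/L^{5/2})$.

*Proof Sketch.* A single-level pool has a large sub-pool with $I_2^2\le2I_1I_3$, whereas $h_2^2=s\,h_1h_3$. ∎

### 5.6 Overall Mechanism

Section 5.5 treats the set of records as public. We now let $A$ be a hybrid specification of a public universe and hide the support $D$, as in [3].

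Fix a task, consisting of a family $\mathcal F$ of distributions and a function $\mathrm{loss}(P,y)$. Assume, by rounding, that the loss takes finitely many values. Let $\mathrm{Err}^*(B)$ be the least $\alpha$ such that some $B$-private mechanism has loss at most $\alpha$ with probability at least $0.9$ for every $P\in\mathcal F$.

Let $\mathcal T$ be the set of triples $\tau$ of powers of two with $1\ge\tau_1\ge\tau_2\ge\tau_3\ge2^{-L}$. Put $k=|\mathcal T|$, and define $\Gamma$ as in Section 5.3.

> **Algorithm 2 (Instance-optimal Hybrid-PDP mechanism).**
>
> 1. Give each record of the universe an independent uniform color $\tau\in\mathcal T$.
> 2. Within color $\tau$, drop the present records whose own budget or owner's budget is below $\tau_1$. Of the rest, each user $u$ keeps at most the first $\lfloor\min\{(\Phi_{\rm user}(u)/\tau_2)^2,\ \Phi_{\rm user}(u)/\tau_3\}\rfloor$ in a fixed order. Call the result $S_\tau$.
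> 3. With $b_\tau=2k/\tau_3$, release $\tilde n_\tau=\max\{0,\lfloor|S_\tau|+\mathrm{Lap}(b_\tau)-b_\tau\ln(100k)\rfloor\}$.
> 4. A *plan* is a specification $B'$, a $B'$-private mechanism, and a partition of the records of $B'$ into possibly empty classes $U_\tau$ with $4\Gamma\,\mathbf J(U_\tau)\le\tilde n_\tau\cdot(1,\tau_1,\tau_2,\tau_3)$. Choose a plan that minimizes the loss guaranteed with probability $0.88$ over $\mathcal F$.
> 5. Let $A'$ give user $u$ the budget $\Phi_{\rm user}(u)/4$ and each record of color $\tau$ the budget $\tau_1/4$. Run Algorithm 1 for this plan under $A'$ on the retained records, taking the color classes as the sets $V_\tau$.

A plan always exists, since $B'$ may be empty.

**Theorem 5.5.** Algorithm 2 is $A$-private on all partial datasets. Let the support be any set $D$, with values i.i.d. from $P\in\mathcal F$. For every specification $B$ with
$$[CL^{15}\,\mathcal P(B)]_{\ge1}\subseteq\mathcal P(A[D]),$$
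its loss is at most $\mathrm{Err}^*(B)$ with probability at least $0.85$.

The condition holds if $A[D]$ contains $\lceil CL^{15}\rceil$ disjoint copies of $B$. By Theorem 5.2(b), it also holds whenever $A[D]\succeq tB$ for a suitable $t=O(L^{17})$. In this sense, knowing who is present, how much they contribute and what budgets they hold is worth only a polylogarithmic factor in population size.

*Distribution estimation.* For a specific task, the tools can be applied directly with smaller losses. Consider learning a distribution on $d\ge3\cdot10^4$ points to total variation $\alpha\le1/5$ with probability $2/3$. Put $\mathbf v=(d/\alpha^2,\ d/\alpha,\ d/\alpha,\ d)$.

**Corollary 5.6.** Under any specification $A$, this task is solvable if $CL\log(1/\alpha)\,\mathbf v\in\mathcal P(A)$, and only if $\mathbf v/(CL)\in\mathcal P(A)$.

## 6 Conclusion

On i.i.d. data, a four-dimensional profile determines the value of any system of pure privacy requirements up to polylogarithmic factors. Hybrid-PDP realizes every profile to this accuracy, and single-level PDP does not.

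The results have limits. The mechanisms are not computationally efficient, and the logarithmic exponents are large, so we report no experiments. Accuracy requires values that are independent of ownership and budgets, whereas the guarantee of [3] holds for arbitrary values. Theorem 5.5 is proved for single ownership only. Extending it to hidden joint ownership, and classifying specifications under approximate DP, remain open.

## A Proofs of Theorems and Lemmas

We use $e^\phi-1\le2\phi$ for $0\le\phi\le1$. Since the units cover the records, an output that is possible on one input is possible on all. We discard the other outputs.

### A.1 Proof of Lemma 1

Parts 1 and 2 follow from the definitions and $\Phi\le1$.

For part 3, the case $j=0$ is clear. For $j\ge1$, put $w=I_j(S)/|S|$. A piece $W\subseteq g_W$ that meets $S$ has $w\le\Phi(g_W)/|W\cap S|^{\theta_j}$. Hence $w|W\cap S|\le\Phi(g_W)|W|^{1-\theta_j}$. Sum over the pieces.

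For part 4, the inequalities $\varepsilon/m\le\varepsilon/\sqrt m\le\varepsilon/s\le\varepsilon$ give $\mathbf I(\mathcal R)=\mathbf h$. Partitioning into records for $j=1$ and into users for $j=2,3$ gives $\mathbf J(\mathcal R)\le\mathbf h$. Part 3 gives equality. ∎

### A.2 Proof of Lemma 2

Let $g$ attain the minimum in $I_2$, and put $z=|g\cap S|$. Then
$$I_2^2=(|S|\Phi(g))\,(|S|\Phi(g)/z)\ge I_1I_3.$$
Now let $g$ attain the minimum in $I_3$ instead. Then $I_2^2\le|S|^2\Phi(g)^2/z$, and the right side equals both $\Phi(g)I_0I_3$ and $zI_3^2$. So $b_1b_3\le b_2^2\le b_0b_3$, and $\mu=(b_2/b_3)^2$ lies in $[1,|S|]$. Put
$$\varepsilon=\frac{b_2^2}{b_0b_3}\le1,\qquad s=\frac{b_2^2}{b_1b_3}\in[1,\sqrt\mu],\qquad\nu=\frac{b_0}\mu=\frac{b_3}\varepsilon.$$
Either hypothesis gives $\nu\ge1$. With $(n,m)=(\nu,\mu)$, the vector (1) equals $\mathbf b$. Rounding $\nu$ and $\mu$ up to integers multiplies each coordinate by at most 4. ∎

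### A.3 Proof of Lemma 3

Start with $S=\mathcal R$. While $S\ne\emptyset$, some $j$ has $I_j(S)<a_j$. If $j=0$, set $U_0=S$ and stop. Otherwise, some nonempty $W=g\cap S$ satisfies
$$\Phi(g)|W|^{1-\theta_j}<a_j\,|W|/|S|.$$
Move $W$ from $S$ to $U_j$. Over the whole process, the ratios $|W|/|S|$ sum to at most $1+\ln|\mathcal R|\le L$. ∎

### A.4 Proof of Lemma 4

Let $G=\{2^{-L},\dots,2^L\}$, a set of $q=2L+1$ powers of two. For each $\mathbf a\in G^4\setminus\mathcal P(A)$, let $U_j(\mathbf a)$ be the sets from Lemma 3. For $t\in G$ with $t<2^L$, let $E_j(t)$ be the union of the sets $U_j(\mathbf a)$ with $a_j=t$. Put $E_j(2^L)=\mathcal R$. By subadditivity,
$$J_j(E_j(t))\le q^3Lt\le Kt/2.$$
Let $U_*=\bigcup_jE_j(2^{-L})$. Since $L\ge40$, we have $J_3(U_*)\le2K2^{-L}\le1/100$.

Label each other record $r$ by the vector $\mathbf t$ with $t_j=\min\{t:r\in E_j(t)\}$. Then $\mathbf t/2\in G^4$. If $\mathbf t/2\notin\mathcal P(A)$, then $r\in U_j(\mathbf t/2)\subseteq E_j(t_j/2)$ for some $j$, contradicting minimality. So $\mathbf t/2\in\mathcal P(A)$.

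The records with label $\mathbf t$ form a class of cost at most $K\mathbf t/2$, and there are at most $K$ labels. Finally, move every class with $J_3<1/(100K)$ into $U_*$. This adds at most $1/100$ to $J_3(U_*)$. ∎

### A.5 Proof of Lemma 5

Let $\pi$ be the random injection of $U$ into the list. Let $\nu$ be its distribution conditioned on the output $y$, and put $R=N-|U|\ge N/2$. By Bayes' rule,
$$1+\xi_i=\frac NR\,\nu(i\notin\pi(U)).$$
Summing over $i$ gives $\sum_i\xi_i=0$. For any partition of $U$ into pieces $W\subseteq g_W$, the same identity gives $\xi=-\sum_Wb_W$, where
$$b_W(i)=\nu(i\in\pi(W))-\frac{|W|}R\,\nu(i\notin\pi(U)).$$

Fix $W$, and write $w=|W|$ and $\phi=\Phi(g_W)$. Condition on $\pi$ outside $W$. This leaves a set $F$ of $N'=R+w\le N$ unused positions. Before conditioning on $y$, the set $Z=\pi(W)$ is a uniform $w$-subset of $F$. After conditioning, it has a density $\psi$ with respect to that distribution. Privacy of $g_W$ gives $e^{-\phi}\le\psi\le e^\phi$, so $|\psi-1|\le2\phi$.

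The conditional version $b$ of $b_W$ vanishes outside $F$. For $i\in F$,
$$b(i)=\frac{N'}R\,\mathbb E\Big[\psi\Big(\mathbf 1_{i\in Z}-\frac w{N'}\Big)\Big]=\frac{N'}R\,\mathbb E[(\psi-1)\mathbf 1_{i\in Z}],$$
where $Z$ is uniform in the expectations. Thus $\|b\|_\infty\le2\phi w/R\le4\phi w/N$.

For a unit vector $v$ on $F$, sampling without replacement gives $\mathrm{Var}(\sum_{i\in Z}v_i)\le w/N'$. Since $\mathbb E(\psi-1)=0$, Cauchy–Schwarz gives
$$\|b\|_2\le\frac{N'}R\cdot2\phi\sqrt{w/N'}\le4\phi\sqrt{w/N}.$$
Both bounds survive averaging over the conditioning. Summing over optimal partitions gives $\|\xi\|_\infty\le4J_1(U)/N$ and $\|\xi\|_2\le4J_2(U)/\sqrt N$. ∎

### A.6 Proof of Theorem 5.1

If class $c$ is not off for $T$, then
$$\Big|S_c\cap\bigcup T\Big|\le\frac{\Phi(T)|S_c|}{I_3(S_c)}\le\frac{|S_c|}{4\lambda}\le\frac{|S_c|}2.\tag{2}$$
Also $|S_c|/2\ge2|U_c|$. So $f_x^T$ is well defined.

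**Privacy.** A change of $z$ inside a unit $g$ changes every $d(z,x)$ by at most $\Phi(g)$. Each $q_z(y)$, and hence their sum, changes by a factor of at most $e^{\Phi(g)/2}$.

**Reduction to deletions.** If adequate $x$ and $z$ agree outside $\bigcup T$, then $f_x^T=f_z^T$. Therefore, for adequate $z$,
$$\min_Te^{\Phi(T)/4}f_z^T(y)\ \le\ q_z(y)\ \le\ \max_Te^{-\Phi(T)/4}f_z^T(y).\tag{3}$$
For the left inequality, take $x=z$. For the right one, take for each $x$ a family attaining $d(z,x)$.

Generate $z$ by drawing an i.i.d. list for each $S_c$ and assigning it to $S_c$ by a uniform bijection. Condition on the lists, and fix $y$. No class is off for the empty family, and $f_z^\emptyset(y)$ is now fixed. We construct a random variable $X\ge0$ with $\mathbb EX\le10^{-3}$ such that
$$|\ln f_z^T(y)-\ln f_z^\emptyset(y)|\le\Phi(T)/4+\ln(1+X)\quad\text{for all }T.\tag{4}$$

**One unit.** The set $O$ of off classes depends only on $\Phi(T)$, so it takes at most $k+1$ values. Fix one such $O$, and give its classes the default value. Call a sequence $g_1,\dots,g_p$ of distinct units *allowed* if its total budget is below $8kJ_3(U_c)$ for all $c\notin O$. Delete these units from the pools in order. Let $\Delta_j$ be the change in the log-probability of $y$ caused by $g_j$.

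Delete the records of $g=g_j$ one at a time. Given the past, each step removes a uniformly random remaining entry from the list of some class $c\notin O$. By (2), Lemma 5 and adequacy, the step multiplies the probability by $1+\xi$, where conditionally
$$\mathbb E\xi=0,\qquad|\xi|\le\frac{8J_1(U_c)}{|S_c|}\le\frac{8\Phi(g)}\Gamma,\qquad\mathbb E\xi^2\le\Big(\frac{8J_2(U_c)}{|S_c|}\Big)^2\le\frac{64\,\Phi(g)^2}{\Gamma^2\,|g\cap S_c|}.$$

Put $u=\pm\lambda/\Phi(g)$. Then $|u|\ge1$ and $|u\xi|\le1/4$, so Taylor's theorem gives $(1+\xi)^u\le1+u\xi+3u^2\xi^2$. Class $c$ contributes at most $|g\cap S_c|$ steps. Hence
$$\mathbb E[e^{u\Delta_j}\mid\text{past}]\le\exp(192k\lambda^2/\Gamma^2)\le e^{0.19}.$$
Adding the two signs gives $\mathbb E[e^{\lambda|\Delta_j|/\Phi(g_j)}\mid\text{past}]\le3$.

**All families at once.** Put $\eta_j=|\Delta_j|/\Phi(g_j)-1/8$. Let $X$ be the sum of $\exp(\lambda\sum_j\eta_j)$ over all $O$ and all nonempty allowed sequences. Then
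$$\mathbb EX\le(k+1)\sum_{p\ge1}\big(3|\mathcal G_A|e^{-\lambda/8}\big)^p\le10^{-3}.$$

Given $T$, take its set $O$ and order its units by nonincreasing budget. Every prefix is allowed, so every partial sum of the $\eta_j$ is at most $\ln(1+X)$. Summation by parts gives
$$\sum_j\Phi(g_j)\eta_j\le\Phi(g_1)\ln(1+X)\le\ln(1+X).$$
Thus $\sum_j|\Delta_j|\le\Phi(T)/8+\ln(1+X)$. Setting the off classes to the default value changes the log-probability by at most $\sum_{c\in O}J_3(U_c)\le\Phi(T)/8$. This proves (4).

**Utility.** By (3) and (4), $|q_z(y)-f_z^\emptyset(y)|\le Xf_z^\emptyset(y)$. Taking expectations and summing over $y$ gives $\mathbb E\|q_z-f_z^\emptyset\|_1\le10^{-3}$. The normalized $q_z$ is within total variation $\|q_z-f_z^\emptyset\|_1$ of $f_z^\emptyset$. Finally, samples taken without replacement from disjoint i.i.d. lists are i.i.d., so averaging $f_z^\emptyset$ over the lists gives $\mathcal M(P)$. ∎

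### A.7 Proof of Lemma 6

**Construction.** Put $\ell=10^4n$, $\rho=s^2/m$ and $\mathcal X=\{0\}\cup([\ell]\times\{\pm1\})$. For $\sigma\in\{\pm1\}^\ell$, let
$$P_\sigma(i,b)=\frac\rho{2\ell}\Big(1+\frac{\sigma_ib}s\Big),\qquad P_\sigma(0)=1-\rho.$$
Let $P_*$ be given by the same formula with $\sigma=0$. Then $\mathrm{TV}(P_\sigma,P_*)=s/(2m)$ and $\chi^2(P_\sigma\|P_*)=1/m$.

Take $Y=\lceil8e^{4n\varepsilon}\rceil$ labels. Give each label $M=\lceil e^{15n}\rceil$ independent uniform codewords $\sigma$, so that $YM\le e^{22n}$. By Hoeffding's inequality, all pairs of codewords satisfy $|\langle\sigma,\sigma'\rangle|\le\ell/10$, except with probability at most $e^{44n-50n}$.

Let $Q_y$ be the average of $P_\sigma^{nm}$ over the codewords of label $y$, and $\bar Q$ its average over all $\sigma\in\{\pm1\}^\ell$. The density of $P_\sigma^{nm}$ with respect to $P_*^{nm}$ has second moment $(1+1/m)^{nm}\le e^n$. Independence of the codewords and Cauchy–Schwarz give
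$$\mathbb E\,\mathrm{TV}(Q_y,\bar Q)\le\tfrac12\sqrt{e^n/M}\le\tfrac12e^{-7n}.$$
By Markov's inequality, we can fix codewords that satisfy the inner product bound and
$$\frac1Y\sum_y\mathrm{TV}(Q_y,\bar Q)\le e^{-7n}.\tag{5}$$

**Part 1.** There are $n'=C_0n$ users. For a user $u$, let $Z_u(\sigma)$ be $1/s$ times the sum of $\sigma_ib$ over the user's nonzero values $(i,b)$. Under $P_{\sigma^*}$, its mean is $\langle\sigma,\sigma^*\rangle/\ell$ and its variance is at most $m\rho/s^2=1$. Clipping it to $[-10,10]$ changes the mean by at most $\mathbb EZ_u^2/40\le0.05$.

Score a label by the maximum of $\sum_u\mathrm{clip}\,Z_u(\sigma)$ over its codewords. Output a label with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/40)$. A user changes a score by at most 20, and a record changes it by at most $2/s$. So the mechanism is $C_0H$-private.

By Hoeffding's inequality, all clipped averages are within $0.2$ of their means, except with probability $2e^{22n-40n}$. In that case the correct label scores at least $0.75n'$ and every other label at most $0.35n'$. A wrong label is then output with probability at most $Ye^{-2000n\varepsilon}$. The total failure probability is below $0.1$.

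**Part 2.** Consider a piece $W\subseteq g$. Let $F$ be the probability of a fixed label as a function of the values on $W$, averaged over the other records. Since $\max F\le e^{\Phi(g)}\min F$,
$$\mathbb E_{P_\sigma^W}F\le\exp\!\big(2\Phi(g)\,\mathrm{TV}(P_\sigma^W,P_*^W)\big)\ \mathbb E_{P_*^W}F.$$
Replace the values in $U_1,U_2,U_3$ by samples of $P_*$, one piece at a time.

- In $U_1$, use $\mathrm{TV}\le|W|s/(2m)$. The total factor is at most $e^{h_1s/m}=e^{n\varepsilon}$.
- In $U_2$, Pinsker's inequality gives $\mathrm{TV}\le\sqrt{|W|/(2m)}$. The factor is at most $e^{2h_2/\sqrt m}=e^{2n\varepsilon}$.
- In $U_3$, privacy alone gives a factor of at most $e^{h_3}=e^{n\varepsilon}$.

The resulting procedure sees at most $|U_0|\le nm$ samples of $P_\sigma$. By (5), its average success probability is at most $1/Y+e^{-7n}$. The original mechanism therefore has average success probability at most
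$$e^{4n\varepsilon}\big(1/Y+e^{-7n}\big)\le\tfrac18+e^{-3}<\tfrac14.\qquad∎$$

### A.8 Proof of Theorem 5.2

**(a)** Put $\Lambda=CL^{13}$, and apply Lemma 4 to $B$. Fixing the values on $U_*$ to the default changes the output distribution by at most $0.02$ in total variation. If no class remains, we are done.

For each class, the vector $(\Lambda/K)\mathbf J(U_c)$ lies in $\Lambda\mathcal P(B)$. Its coordinates are at least $\Lambda/(100K^2)\ge2K$. So $A$ has a pool $S_c$ with at least this capacity.

Process these pools in order of increasing size, and take $\lfloor|S_c|/K\rfloor$ unused records from each. This is possible because earlier pools used at most $(K-1)|S_c|/K$ records. By Lemma 1, the resulting disjoint pools have capacities at least $\Lambda\mathbf J(U_c)/(2K^2)$.

With $k=K$ we have $\Gamma=O(KL)$, so $\Lambda\ge2K^2\Gamma$. Theorem 5.1 applies, and the total error is at most $0.021$.

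**(b)** Put $\Lambda=CL^2$. If the conclusion fails, some pool $S$ of $B$ has $\mathbf a=\mathbf I(S)/\Lambda\notin\mathcal P(A)$ and $a_3\ge1$. Lemma 2 gives a uniform hybrid $H$ with $L\mathbf a\le\mathbf h\le4L\mathbf a$. By Lemmas 3 and 6, every $A$-private mechanism solves the task for $H$ with average probability at most $1/4$.

The records of $C_0H$ have cost $C_0\mathbf h\le4C_0L\,\mathbf I(S)/\Lambda$. Apply Theorem 5.1 with $k=1$, for which $\Gamma=O(L)$. It transfers the mechanism of Lemma 6 to the pool $S$ of $B$, with success probability at least $0.899$. Then $A\succeq B$ gives success probability at least $0.799$ under $A$, a contradiction. ∎

### A.9 Proof of Theorem 5.3

Apply Lemma 4 to $A$, and choose pools $S_c$ with $\mathbf J(U_c)\le K\mathbf I(S_c)$. Lemma 2 gives uniform hybrid specifications $H_c$ with $\mathbf I(S_c)\le\mathbf h_c\le4\mathbf I(S_c)$. Let $H$ be their disjoint union.

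For $t=O(L^9)$, both $tA$ and $tH$ have size $2^{O(L)}$. With $k=K$, the factor $\Gamma$ is $O(KL)$ for both. So we can choose $t=O(L^9)$ with $\lfloor t/K\rfloor\ge4\Gamma$.

In $tH$, the copies of $H_c$ form a pool of capacity $t\mathbf h_c\ge\Gamma\mathbf J(U_c)$. Fixing $U_*$ as in A.8 and applying Theorem 5.1 gives $tH\succeq A$.

In $tA$, reserve $\lfloor t/K\rfloor$ separate copies of $A$ for each $c$. The copies of $S_c$ in them form a pool of capacity at least $\Gamma\mathbf h_c$. Since $H_c$ has cost $\mathbf h_c$, Theorem 5.1 gives $tA\succeq H$. ∎

### A.10 Proof of Theorem 5.4

We may assume $t\le\sqrt s$. Let $\Lambda=O(L^2)$ be the factor in Theorem 5.2(b). Since $tA\succeq H$, some pool of $tA$ has capacity at least $\mathbf h/\Lambda$.

Keep the largest part of this pool that lies in one copy of $A$. Group that part's records by the dyadic range of the number of its records in their unit, and keep the largest group. This gives a pool $S$ of $A$ with $\mathbf I(S)\ge\mathbf h/(2L\Lambda t)$, in which every nonempty $g\cap S$ has size in a common range $[z,2z)$.

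Let $\phi$ be the least budget of a unit meeting $S$. Then $I_1=|S|\phi$, $I_2\le|S|\phi/\sqrt z$ and $I_3\ge|S|\phi/(2z)$. Hence $I_2^2\le2I_1I_3$.

The assumption on $n\varepsilon$ gives $I_3(S)\ge\Lambda$. Applying Theorem 5.2(b) to $tH\succeq A$ gives $\mathbf I(S)\le\Lambda t\,\mathbf h$. Therefore
$$\frac{h_2^2}{(2L\Lambda t)^2}\le2\Lambda^2t^2h_1h_3=\frac{2\Lambda^2t^2h_2^2}s,$$
so $t^4\ge s/(8L^2\Lambda^4)$. ∎

### A.11 Proof of Theorem 5.5

**Privacy.** Fix the colors. A change at a record $r$ of color $\tau$ has no effect unless $\Phi_{\rm rec}(r)\ge\tau_1$. In that case it changes $|S_\tau|$ by at most one. It changes the retained dataset in at most two records, both of color $\tau$. Step 3 then spends at most $\tau_3/(2k)$ and Step 5 at most $2\cdot\tau_1/4$. The total is at most $\Phi_{\rm rec}(r)$.

A change within user $u$ alters each count by at most $\Phi_{\rm user}(u)/\tau_3$. It alters the retained dataset only within $u$. Step 3 spends at most $\Phi_{\rm user}(u)/2$ and Step 5 at most $\Phi_{\rm user}(u)/4$. Step 4 uses only the released counts, so sequential composition proves privacy.

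**Utility.** Put $\Lambda=CL^{15}$, and note that $k=O(L^3)$ and $\Gamma=O(L^4)$. Take a mechanism attaining $\mathrm{Err}^*(B)$, apply Lemma 4 to $B$, and fix the values on $U_*$. The success probability remains at least $0.9e^{-1/50}>0.88$.

For each class $U_c$, the hypothesis gives a pool $S\subseteq D$ with $\mathbf I(S)\ge(\Lambda/K)\mathbf J(U_c)$. Round each $I_j(S)/|S|$ down to a power of two $\tau_j$. Then $\tau\in\mathcal T$, and
$$|S|\ge|S|\tau_3\ge\frac\Lambda{200K^2}\ge20k^2\ln(100kK).\tag{6}$$

Every record of $S$ meets the budget threshold for $\tau$, and no user has more records in $S$ than the cap. So $|S_\tau|$ is at least the number of records of $S$ with color $\tau$. By (6) and the Chernoff bound, $|S_\tau|\ge|S|/(2k)$ for all classes with probability at least $0.99$.

With probability at least $0.99$, all colors also satisfy
$$|S_\tau|-2b_\tau\ln(100k)-1\le\tilde n_\tau\le|S_\tau|.$$
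On these two events, (6) gives $\tilde n_\tau\ge|S|/(4k)$. Hence
$$\tilde n_\tau\cdot(1,\tau_1,\tau_2,\tau_3)\ge\frac{\mathbf I(S)}{8k}\ge\frac\Lambda{8kK}\,\mathbf J(U_c).$$
Merge the classes that received the same $\tau$. By subadditivity and $\Lambda\ge32kK^2\Gamma$, the result is a plan. The chosen plan therefore guarantees loss at most $\mathrm{Err}^*(B)$ with probability $0.88$.

By Step 2, each nonempty $S_\tau$ has capacity at least $\frac14|S_\tau|(1,\tau_1,\tau_2,\tau_3)$ under $A'$. Since $\tilde n_\tau\le|S_\tau|$, the retained support is adequate for the chosen plan. Steps 1 to 4 do not read the values, so the retained values are still i.i.d. By Theorem 5.1, the success probability is at least $0.98\cdot0.879>0.85$. ∎

### A.12 Proof of Corollary 5.6

**Sufficiency.** Put $m=\lceil100/\alpha^2\rceil$. Take a net of the simplex with total variation radius $1/\sqrt m$ and size $e^{O(d\log(1/\alpha))}$. Let $\hat P_u$ be the empirical distribution of user $u$. Give a net point $Q$ the penalty
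$$\max_{E\subseteq[d]}\ \sum_{u=1}^n\mathrm{clip}\big(\sqrt m\,(\hat P_u(E)-Q(E))\big),$$
with clipping to $[-10,10]$. Sampling $Q$ with weight $\exp(-\text{penalty}/40)$ is $H(n,m,1,\sqrt m)$-private.

Clipping is 1-Lipschitz and $\mathrm{Var}(\sqrt m\,\hat P_u(E))\le1/4$. So each summand has mean within $1/2$ of $\mathrm{clip}(\sqrt m(P(E)-Q(E)))$. For a suitable $n=O(d\log(1/\alpha))$, all averages are within $1/2$ of their means with probability $0.99$.

On this event the nearest net point has penalty at most $2n$, and every $Q$ farther than $\alpha$ from $P$ has penalty at least $9n$. For a large enough constant in $n$, the mechanism succeeds with probability $0.9$. Its records have cost $O(\log(1/\alpha))\,\mathbf v$, so Theorem 5.1 with $k=1$ applies.

**Necessity.** Use Lemma 6 with
$$n=\lfloor d/(3\cdot10^4)\rfloor,\qquad m=\lfloor1/(25\alpha^2)\rfloor,\qquad\varepsilon=1,\qquad s=\sqrt m.$$
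Its domain has at most $d$ points, and $\mathbf h=\Theta(\mathbf v)$. Distinct codewords differ in at least $0.45\ell$ positions, so their distributions are at distance at least $0.45/\sqrt m>2\alpha$. A learner therefore identifies the label with probability $2/3$. By Lemmas 3 and 6, this requires $\mathbf h/L\in\mathcal P(A)$. ∎
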